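# $L_p$-Testing Convexity with a Number of Queries Independent of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that convexity of functions $f:[0,1]^d\to[0,1]$ can be tested with respect to the $L_p$ distance with $\mathrm{poly}(1/\varepsilon^p)$ queries, for all $d$ and all $p\ge1$. The polynomial does not depend on $d$, and the input need not be Lipschitz or even continuous. The tester has one-sided error and makes its queries in two rounds. With two-sided error, one round suffices. We also show that the $L_p$ distance to convexity can be approximated with a number of queries that depends only on $p$ and the accuracy.

Berman, Raskhodnikova and Yaroslavtsev asked for a convexity tester with subexponential dependence on $d$, and for a tolerant tester, starting with $d=1$. Our results answer both questions with no dependence on $d$. The main ingredient is a dimension-free local characterization of bounded convex functions on the cube.

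## 1 Introduction

A property tester inspects a few values of a function and decides whether the function has a property or is far from it. For real-valued data, Berman, Raskhodnikova and Yaroslavtsev [3] proposed measuring distance in $L_p$. Their testers for monotonicity and the Lipschitz property have complexity nearly linear in the dimension $d$. Convexity was the exception: their tester learns the function, using $c(d)/\varepsilon^{p(d/2+1)}$ queries. Subexponential testing and tolerant testing of convexity are the last two open problems in [3, Section 6].

**The model.** Let $\mathcal C$ be the class of convex functions $[0,1]^d\to[0,1]$. For a Borel function $f:[0,1]^d\to[0,1]$, let
$$d_p(f,\mathcal C)=\inf_{g\in\mathcal C}\big(\mathbb E|f-g|^p\big)^{1/p},$$
where the expectation is over the uniform measure $\mu$. An *$L_p$-tester* queries values of $f$. With probability at least $2/3$, it accepts if $f\in\mathcal C$ and rejects if $d_p(f,\mathcal C)\ge\varepsilon$. It has *one-sided error* if it never rejects a member of $\mathcal C$. We count only queries and make no claims about running time.

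### 1.1 Our Results

Throughout, $\mathrm{poly}$ denotes a polynomial that depends on neither $d$ nor $p$.

**Theorem 1.1.** *For all $d\in\mathbb N$, $p\ge1$ and $\varepsilon\in(0,1/2)$, there is an $L_p$-tester for convexity of functions $f:[0,1]^d\to[0,1]$ that has one-sided error and makes $\mathrm{poly}(1/\varepsilon^p)$ queries in two rounds. There is also a nonadaptive tester with two-sided error and the same query complexity.*

Since $\Omega(1/\varepsilon^p)$ queries are necessary [3], the query complexity is $(1/\varepsilon)^{\Theta(p)}$ in every dimension. Our exponent is very large, and we have not tried to reduce it. The theorem also applies if distance is measured to all real-valued convex functions, because that can only decrease the distance.

**Theorem 1.2.** *For all $d\in\mathbb N$, $p\ge 1$ and $\varepsilon\in(0,1/2)$, the distance $d_p(f,\mathcal C)$ can be approximated with additive error $\varepsilon$, with probability at least $2/3$, using $\exp(\mathrm{poly}(1/\varepsilon^p))$ nonadaptive queries. In particular, convexity has a fully tolerant $L_p$-tester whose query complexity is independent of $d$.*

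Identify the hypergrid $[n]^d$ with $\{0,\frac1{n-1},\dots,1\}^d$, and call a function on it convex if it is the restriction of a member of $\mathcal C$.

**Corollary 1.3.** *The nonadaptive bound of Theorem 1.1 and the bound of Theorem 1.2 hold for functions $f:[n]^d\to[0,1]$ whenever $n\ge d\cdot\mathrm{poly}(1/\varepsilon^p)$.*

| Problem | Bound in [3] | This paper |
|---|---|---|
| Testing, nonadaptive, two-sided | $c(d)/\varepsilon^{p(d/2+1)}$ | $\mathrm{poly}(1/\varepsilon^p)$ |
| Testing, one-sided | none stated | $\mathrm{poly}(1/\varepsilon^p)$ |
| Distance approximation | open | $\exp(\mathrm{poly}(1/\varepsilon^p))$ |

Table 1.1: Query complexity for convexity of functions $f:[0,1]^d\to[0,1]$.

### 1.2 Previous Work

**Testing convexity.** In other standard models, dependence on the dimension is unavoidable. In Hamming distance, nonadaptive testing on $[n]^d$ needs $\Omega((n/d)^{d/2})$ queries [2]. For convex sets in Gaussian space, one-sided testing and nonadaptive testing each need $d^{\Omega(1)}$ queries, and nonadaptive tolerant testing needs $2^{\Omega(d^{1/4})}$ [8]. Natural testers for convex bodies need exponentially many queries [22, 5].

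The closest earlier result for functions that we know of concerns 1-Lipschitz functions under the Gaussian measure, where $d^{O(1/\varepsilon^2)}$ samples suffice for agnostic learning and tolerant testing [12].

**Dimension-free $L_p$-testers.** Blais and Bommireddi [4] test submodularity and related properties with a number of queries independent of $d$. Their bounds are at least exponential in $1/\varepsilon$, and their method requires the functions to be close to juntas. Bounded convex functions need not be. For example, $(1-d\min_i x_i)_+$ is at constant distance from every function of $o(d)$ coordinates.

### 1.3 Our Techniques

As this example shows, a bounded convex function can vary quickly near a facet. We therefore measure a move in coordinate $i$ in units of $x_i(1-x_i)$. This is the geometry of the logarithmic barrier [20].

**Characterization.** We show that a smooth function is close to $\mathcal C$ if two conditions hold at most points: the Hessian is nearly positive semidefinite, and the tangent plane is near an affine function bounded by 1 on the cube.

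We first prove a global tangent inequality with a penalty term. The proof studies a continuous analog of the maximum weight matching of violated pairs used in [3] for the Lipschitz property. We then remove the penalty by a continuous deformation, whose speed is controlled by the Brascamp–Lieb inequality on convex cells. This needs curvature, which the uniform measure lacks. We create curvature by a change of variables that nearly preserves bounded convex functions.

**Testing.** We smooth $f$ by random coordinatewise maps that nearly preserve convexity. A failure of either local condition is then witnessed by a pair or triple in a random list of size $\exp(\mathrm{poly}(1/\varepsilon))$. On this list the smoothed function is uniformly close to a polynomial of degree at most two, so polynomially many queries locate the witness.

**Ideas from other work.** Section 2.1 uses Gangbo's first-variation argument [15] and the determinant–trace argument from optimal transport [17, 9]. Optimal transport was applied to monotonicity testing in [11]. Section 2.3 is motivated by stability of transport potentials, which is proved with the Brascamp–Lieb inequality in [10] and is dimension-free for uniformly log-concave measures [16]. Hashing coordinates into blocks comes from junta testing [13], and detecting a negative eigenvalue by a random sketch appears in [18]. Lemma 3.3 is a standard higher-order concentration bound (see [1]). Theorem 1.2 is in the spirit of the passage from testing to estimation for graphs [14], although its proof is different.

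## 2 A Local Characterization of Convexity

Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\varepsilon$ is smaller than a suitable absolute constant. Appendix A states the classical results we use.

Let $\Omega=(0,1)^d$ and $D(x_i)=x_i(1-x_i)$, and let $D_x$ be the diagonal matrix with these entries. Put
$$|h|_x=\|D_x^{-1}h\|_2,\qquad |h|_{x,\infty}=\|D_x^{-1}h\|_\infty,\qquad |e|^*_x=\|D_xe\|_2 .$$

A *side* is one of the $2d$ functions $t(x)=x_i$ or $t(x)=1-x_i$. An affine function is *capped* if it is at most 1 on the cube. Equivalently, it has the form $M-\sum_t\alpha_t t$ with $M\le1$ and all $\alpha_t\ge0$.

Let $\Phi(x)=\sum_i\phi(x_i)$, where $\phi(x_i)=-\ln D(x_i)$. Then $\frac12D_x^{-2}\preceq\nabla^2\Phi(x)\preceq D_x^{-2}$. With $\omega(r)=r-1-\ln r$, define
$$B(y,x)=\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle=\sum_t\omega\big(t(y)/t(x)\big).$$

**Fact 2.1.** *For all $x,y\in\Omega$ and every side $t$, we have $t(y)/t(x)\le2+2B(y,x)$ and $|y-x|_x\le6(1+B(y,x))$.*

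*Proof.* The first bound follows from $\omega(r)\ge r/2-1$. For the second, use
$$\omega(r)\ge(r-1)^2/8\ \text{ for } r\le2,\qquad \omega(r)\ge(r-1)/4\ \text{ for } r\ge2.\tag{1}$$
The ratio $|y_i-x_i|/D(x_i)$ is the sum of $|t(y)/t(x)-1|$ over the two sides of coordinate $i$. Hence $|y-x|_x^2\le16B+32B^2$. □

Let $\mathcal D^kG(x)$ be the tensor with entries $D(x_{i_1})\cdots D(x_{i_k})\,\partial_{i_1}\cdots\partial_{i_k}G(x)$. The norm of a tensor is the Euclidean norm of its entries.

**Definition 2.2.** *A $C^3$ function $G:\Omega\to[0,1]$ is* $L$-smooth *if $\|\mathcal D^kG\|\le L$ everywhere, for $k=1,2,3$. A point $x$ is* $\eta$-good *for $G$ if*

- **(G1)** $\mathcal D^2G(x)\succeq-\eta I$, *and*
- **(G2)** $G(x)+\langle\nabla G(x),y-x\rangle\le1+\eta+\eta|y-x|_x$ *for all $y\in[0,1]^d$.*

The *logit coordinates* of $x$ are $\ln\frac{x_i}{1-x_i}$. Differentiation in them is $D(x_i)\partial_i$. Let $\varrho$ be the Euclidean distance in these coordinates. If $G$ is $L$-smooth, then $G$, $\mathcal DG$ and $\mathcal D^2G$ are $O(L)$-Lipschitz with respect to $\varrho$.

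**Theorem 2.3 (Local characterization).** *Let $L\ge1$, $\eta=\varepsilon^{10}$ and $\gamma=(\eta/L)^7$. If $G$ is $L$-smooth and its $\eta$-good points have measure at least $1-\gamma$, then $d_1(G,\mathcal C)=O(\varepsilon)$.*

### 2.1 A Global Tangent Inequality with a Penalty

**Lemma 2.4.** *Under the hypotheses of Theorem 2.3, there are a set $E$ with $\mu(E)\ge1-O(\eta)$, a function $v\ge0$ with $\int v=O(\eta)$, and capped affine functions $(\ell_x)_{x\in E}$ such that $\ell_x(x)=G(x)-\eta$ and*
$$\ell_x(y)\le G(y)+v(y)+30\eta\,(1+B(y,x))\qquad\text{for all }y\in\Omega .$$

*Proof.* **A cutoff.** Let $K\subset\Omega$ be a compact set of $\eta$-good points with $\mu(K)\ge1-2\gamma$. Let $r=c_0\eta/L$ for a small constant $c_0$, and put
$$A=\{x:\varrho(x,K)<2r\},\qquad \chi(x)=(1-\varrho(x,K)/r)_+ .$$
Then $\chi$ has compact support in $A$, and $\int(|\nabla\chi|_x^*)^2\le2\gamma/r^2$.

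If $\varrho(x,x')\le2r$, then $D_x^{-1}(y-x)$ and $D_{x'}^{-1}(y-x')$ differ by $O(r)(1+|y-x'|_{x'})$ in Euclidean norm. Together with the Lipschitz bounds above, this shows that every point of $A$ is $2\eta$-good.

Let $U=G+24\eta\Phi$. On $A$ we have $\nabla^2U\succeq\eta D_x^{-2}$. For $x\in A$ and $y\in\Omega$, define the violation score
$$c(x,y)=U(x)+\langle\nabla U(x),y-x\rangle-U(y).$$
It equals $G(x)+\langle\nabla G(x),y-x\rangle-G(y)-24\eta B(y,x)$. By (G2) and Fact 2.1, $c(x,y)\le2-12\eta B(y,x)$. In particular, it tends to $-\infty$ as $y\to\partial\Omega$, uniformly in $x\in A$.

**A minimum fractional cover.** For bounded continuous $v\ge0$ on $\Omega$, put
$$u_v(x)=\max_{y\in\Omega}\,[c(x,y)-v(y)],\qquad J(v)=\int_\Omega v+\int_A(u_v)_+ .$$
Replacing $v$ by $y\mapsto\sup_{x\in A}(c(x,y)-u_v(x)_+)_+$ does not increase $J$. The resulting functions take values in $[0,2]$, vanish outside a fixed compact subset of $\Omega$, and are uniformly Lipschitz. By the Arzelà–Ascoli theorem, $J$ has a minimizer $v$ with $0\le v\le2$. Let $u=u_v\le2$ and $P=\{x\in A:u(x)>0\}$.

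Consider the convex Lipschitz function $U_*(z)=\max_y[\langle z,y\rangle-U(y)-v(y)]$. We have
$$u(x)=U(x)-\langle\nabla U(x),x\rangle+U_*(\nabla U(x)).$$
The map $\nabla U$ is a local diffeomorphism on $A$. So for almost every $x\in A$, the function $U_*$ is differentiable at $\nabla U(x)$, and the unique maximizer defining $u(x)$ is $T(x)=\nabla U_*(\nabla U(x))$. Writing $\xi(x)=T(x)-x$, we get
$$\nabla u=(\nabla^2U)\,\xi\qquad\text{a.e. on }A.\tag{2}$$

For bounded continuous $\zeta$, the derivative of $u_{v+h\zeta}(x)$ at $h=0$ is $-\zeta(T(x))$ almost everywhere, and the difference quotients are bounded. Taking $\zeta\ge0$ and using minimality gives $\int_P\zeta\circ T\le\int\zeta$. Thus $T$ pushes $\mu|_P$ to a measure with density at most 1.

Taking $\zeta=-v$ gives $\int v\le\int_{\{u\ge0\}}v\circ T$. Almost everywhere on $\{u=0\}$ we have $\nabla u=0$. There, (2) gives $T(x)=x$, so $v(T(x))=c(x,x)-u(x)=0$. Therefore
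$$\int v\le2\mu(P).\tag{3}$$

**Bounding $\mu(P)$.** The image of $\mu|_P$ under $\nabla U$ has a density. At $\nabla U(x)$, this density is at least $1/\det\nabla^2U(x)$, whether or not $\nabla U$ is injective. By Theorem A.1,
$$\det\big(\nabla^2U_*(\nabla U(x))\,\nabla^2U(x)\big)\ge1\qquad\text{a.e. on }P .$$
A product of two positive semidefinite matrices has nonnegative eigenvalues. By the AM–GM inequality, the trace of this product is at least $d$.

Let $w=\chi^2u_+$, a Lipschitz function with compact support in $A$. Let $T_n=\nabla U_n\circ\nabla U$, where $U_n$ are mollifications of $U_*$. Then $T_n\to T$ boundedly almost everywhere. The functions $\operatorname{div}T_n$ are nonnegative on $A$ and converge almost everywhere to the trace above. Fatou's lemma and integration by parts give
$$d\int w\le\liminf_n\int w\operatorname{div}T_n=-\int\langle\nabla w,T\rangle .$$
Since $d\int w=-\int\langle\nabla w,x\rangle$, we obtain $\int\langle\nabla w,\xi\rangle\le0$. Expanding $\nabla w$ with (2),
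$$\eta\int_P\chi^2|\xi|_x^2\le\int_P\chi^2\langle\nabla^2U\,\xi,\xi\rangle\le4\int_P\chi\,|\nabla\chi|_x^*\,|\xi|_x .$$
By the Cauchy–Schwarz inequality, $\int_P\chi^2|\xi|_x^2\le32\gamma/(\eta r)^2$.

For $x\in P\cap K$ we have $c(x,T(x))>0$. So $U$ is not convex on the segment from $x$ to $T(x)$, and this segment must leave $A$. That forces $|\xi(x)|_x\ge r/2$. Hence
$$\mu(P)\le2\gamma+128\gamma/(\eta^2r^4)=O(\eta).$$

**The affine functions.** Let $E=K\setminus P$. The bounds on $\mu(E)$ and $\int v$ follow from the last display and (3). For $x\in E$, condition (G2) and the minimax theorem give a vector $e$ with $|e|_x^*\le\eta$ such that
$$\ell_x(y)=G(x)-\eta+\langle\nabla G(x)-e,y-x\rangle$$
is capped. Since $u(x)\le0$, we have $c(x,y)\le v(y)$ for all $y$. The lemma follows because $|\langle e,y-x\rangle|\le6\eta(1+B(y,x))$. □

For two independent uniform points, $B(y,x)$ is typically at least of order $d$. The penalty therefore cannot be discarded as a small error. The next two subsections remove it.

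### 2.2 A Change of Variables

For $\kappa\in(0,1/2]$ and $b\in[0,1]$, let $S(b)=b^{1+\kappa}+(1-b)^{1+\kappa}$ and $W(b)=b^{1+\kappa}/S(b)$. We apply $W$ to vectors coordinatewise. Let $\nu$ be the measure with density $\prod_iW'(b_i)$, so that $W$ pushes $\nu$ to $\mu$.

**Lemma 2.5.** *For all $a,b\in\Omega$ and every side $t$:*

1. *$t(b)^{1+\kappa}\le t(W(b))\le2^\kappa\,t(b)^{1+\kappa}$;*
2. *$B(W(b),W(a))=O\big(B(b,a)+B(b,a)^2\big)$;*
3. *the density of $\nu$ is $e^{-V}$, where $\nabla^2V\succeq\kappa\nabla^2\Phi$.*

*Proof.* Item 1 follows from $W(1-b)=1-W(b)$ and $2^{-\kappa}\le S\le1$.

For item 2, it suffices to treat one coordinate. Let $\Delta$ be the distance between the logits of $a$ and $b$, and let $\rho$ be the larger of the two ratios $t(b)/t(a)$. Then $B(b,a)=\omega(\rho)+\omega(\rho e^{-\Delta})$, with $1\le\rho\le e^\Delta$. Consequently, $\Omega(\min(\Delta^2,\Delta))\le B\le\rho+\Delta$, and $B=O(\Delta^2)$ for $\Delta\le2$. The map $W$ multiplies $\Delta$ by $1+\kappa$ and replaces $\rho$ by at most $2\rho^2$. If $\Delta\le1$, the new value of $B$ is $O(\Delta^2)=O(B)$. Otherwise it is at most $2\rho^2+2\Delta=O(B^2)$, by Fact 2.1.

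For item 3, we have $W'=(1+\kappa)D^\kappa/S^2$, so it suffices to show that $\ln S$ is convex. With $b/(1-b)=e^{2z}$, direct computation gives
$$SS''=4\kappa(1+\kappa)D^\kappa(\sinh^2z+\cosh^2\kappa z),\qquad (S')^2=4(1+\kappa)^2D^\kappa\sinh^2\kappa z .$$
Now use $|\sinh\kappa z|\le\kappa|\sinh z|$ and $\kappa(1+\kappa)\le1$. □

### 2.3 Removing the Penalty

Fix points $a_1,\dots,a_n\in\Omega$. For $s\ge0$, let $\mathcal Q_s$ be the class of functions
$$\max\Big(0,\ \max_j\big[\ell_j-sB(\cdot,a_j)\big]\Big),\qquad \ell_1,\dots,\ell_n\text{ capped affine}.$$

**Lemma 2.6.** *Every $g\in\mathcal Q_s$ is within $L_1(\nu)$ distance $O(\sqrt{s/\kappa})$ of $\mathcal Q_0$.*

The bound depends on neither $n$ nor $d$. It rests on the following claim.

**Claim 2.7.** *Let $C\subseteq\Omega$ be nonempty, open and convex, and suppose $B(\cdot,a)\le M$ on $C$. There is an affine function $\ell'$, nonnegative on the cube, such that $\mathbb E(B(b,a)-\ell'(b))^2=O(M/\kappa)$ when $b$ is drawn from $\nu$ conditioned on $C$.*

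*Proof.* Let $r_t=t(b)/t(a)$ and $\bar r_t=\mathbb Er_t$. Put $\alpha_t=0$ if $\bar r_t\le2$, and $\alpha_t=\omega(\bar r_t)/\bar r_t$ otherwise. Let
$$Z=\sum_t(\omega(r_t)-\alpha_tr_t),\qquad \ell'=\mathbb EZ+\sum_t\alpha_tr_t .$$
By Jensen's inequality $\mathbb EZ\ge0$, so $\ell'$ is nonnegative on the cube. Also $B(b,a)-\ell'(b)=Z-\mathbb EZ$.

Let $z_t=(1-\alpha_t)r_t-1$. If $t(b)=b_i$ and $t'(b)=1-b_i$, then $\partial_iZ=z_t/b_i-z_{t'}/(1-b_i)$. Hence $(\partial_iZ)^2\le(z_t^2+z_{t'}^2)\phi''(b_i)$. Theorem A.2 and Lemma 2.5(3) give
$$\operatorname{Var}Z\le\kappa^{-1}\sum_t\mathbb Ez_t^2 .$$
It remains to show that $\mathbb Ez_t^2=O(\mathbb E\,\omega(r_t))$. Each $r_t$ has a log-concave distribution, so Theorem A.3 applies to it and to its translates.

If $\bar r_t\le2$, then $\mathbb Ez_t^2=O((\mathbb E|r_t-1|)^2)$. By (1), $\omega(r)\ge\frac18\frac{|r-1|^2}{1+|r-1|}$, and the right side is a convex function of $|r-1|$. Since $\mathbb E|r_t-1|\le3$, Jensen's inequality gives the required bound.

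If $\bar r_t>2$, then $1-\alpha_t=(1+\ln\bar r_t)/\bar r_t$. Hence $\mathbb Ez_t^2=O((1+\ln\bar r_t)^2)=O(\omega(\bar r_t))$, and $\omega(\bar r_t)\le\mathbb E\,\omega(r_t)$. □

*Proof of Lemma 2.6.* For $s'\in[0,s]$, let $\delta(s')$ be the distance from $g$ to $\mathcal Q_{s'}$. The function $\delta$ is continuous because every $B(\cdot,a_j)$ is integrable, and $\delta(s)=0$.

The distance is attained. Indeed, a sequence of capped affine functions has a subsequence that either converges or tends to $-\infty$ everywhere on $\Omega$. In the latter case the limit can be replaced by the constant $-1$.

Fix $s'>0$ and a closest function $g^0\in\mathcal Q_{s'}$, with pieces $q_j=\ell_j-s'B(\cdot,a_j)$. If several pieces coincide, keep one and set $\ell_j=-1$ in the others. Define the cells
$$C_j=\{b\in\Omega: q_j(b)>0\text{ and }q_j(b)>q_k(b)\text{ for all }k\ne j\}.$$
They are convex, since $q_j$ is concave and $q_j-q_k$ is affine. Almost every point lies in a cell or satisfies $\max_jq_j<0$. On $C_j$ we have $B(\cdot,a_j)\le1/s'$. Let $\ell_j'$ be given by Claim 2.7, with $\ell'_j=0$ for empty cells.

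For $0<h<s'$, the pieces $q_j+h(B(\cdot,a_j)-\ell_j')$ define a function $g^h\in\mathcal Q_{s'-h}$, because $\ell_j-h\ell_j'$ is still capped. As $h\to0$, the quotient $(g^h-g^0)/h$ tends to $B(\cdot,a_j)-\ell'_j$ on $C_j$, and to 0 almost everywhere outside the cells. By dominated convergence and Claim 2.7,
$$\limsup_{h\downarrow0}\frac{\delta(s'-h)-\delta(s')}{h}\le O\big(1/\sqrt{\kappa s'}\big).$$
Integrating this bound gives $\delta(0)=O(\sqrt{s/\kappa})$. □

### 2.4 Proof of Theorem 2.3

Let $\kappa=\varepsilon^2$, $s=\varepsilon^4$ and $\beta=(8/s)^\kappa=1+O(\varepsilon)$. Apply Lemma 2.4. For $x\in E$, write $\ell_x=M-\sum_t\alpha_tt$ and $a=W^{-1}(x)$, and define
$$q_x(b)=M-\beta\sum_t\alpha_t\,t(x)\frac{t(b)}{t(a)}-sB(b,a).$$
At $b=a$, this equals $\ell_x(x)-(\beta-1)(M-\ell_x(x))\ge G(x)-O(\varepsilon)$.

Suppose $q_x(b)\ge0$, and let $y=W(b)$. Then $B(b,a)\le1/s$, so $t(b)/t(a)\le4/s$ for all sides. Lemma 2.5 gives $t(y)/t(x)\le\beta\,t(b)/t(a)$ and $B(y,x)=O(s^{-2})$. Therefore
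$$q_x(b)\le\ell_x(y)\le G(y)+v(y)+O(\eta/s^2).$$
It follows that $\max(0,\sup_{x\in E}q_x)$ is within $L_1(\nu)$ distance $O(\varepsilon)$ of $G\circ W$.

A supremum of continuous functions equals the supremum of a countable subfamily. By monotone convergence, some finite subfamily also gives distance $O(\varepsilon)$. Lemma 2.6 now yields a function
$$g_0(b)=\max\Big(0,\max_j\Big[M_j-\sum_t\alpha_{jt}\,t(b)\Big]\Big),\qquad M_j\le1,\ \alpha_{jt}\ge0,$$
within distance $O(\varepsilon)$ of $G\circ W$. To return to the original coordinates, set
$$g(y)=\max\Big(0,\max_j\Big[M_j-\sum_t\alpha_{jt}\,t(y)^{1/(1+\kappa)}\Big]\Big).$$
Then $g\in\mathcal C$, because $t^{1/(1+\kappa)}$ is concave. Wherever $g_0(b)>0$, the maximizing index satisfies $\sum_t\alpha_{jt}t(b)\le1$. So Lemma 2.5(1) gives $g_0-(2^\kappa-1)\le g\circ W\le g_0$. Hence $\|G-g\|_{L_1(\mu)}=O(\varepsilon)$. □

## 3 $L_p$-Testing Convexity

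We use the following parameters, where $C$ is a large absolute constant:
$$\eta=\varepsilon^{10},\quad \sigma=\eta^4,\quad L=C\sigma^{-3},\quad \gamma=(\eta/L)^7,\quad R=2/\eta,$$
$$m=\lceil\gamma^{-3}\rceil,\quad N=m^6,\quad \tau=m^{-5},\quad \lambda=\tau^{3/2},\quad \theta=\tau^2/m .$$
All of them and their reciprocals are at most $\mathrm{poly}(1/\varepsilon)$. Most comparisons below follow from $m\ge(L/\eta)^{21}$.

### 3.1 Smoothing the Input

We define two random coordinatewise bijections of $\Omega$.

- The map $\psi_1$ adds $\sigma z_i$ to the $i$th logit coordinate. The $z_i$ are independent, with density $k(z)$ proportional to $(1-z^2)^8$ on $[-1,1]$.
- The map $\psi_2$ sends $x$ to $x+\tau D_xv$. Here $v=(V_1+\dots+V_m)/\sqrt m$, and the $V_j$ are independent and uniform in $[-1,1]^d$.

Let
$$F(x)=\mathbb Ef(\psi_1(x)),\qquad G(x)=\mathbb EF(\psi_2(x)).$$
The *warps* of $f$, $F$ and $G$ are the identity, $\psi_1$, and $\psi_1\circ\psi_2$, respectively. In each coordinate, every warp satisfies $|\psi'-1|,|\psi''|=O(\sigma)$.

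**Lemma 3.1.** *For every $f$, the functions $F$ and $G$ are $L$-smooth. Moreover, the matrix $H(x)=D_x\,\mathbb E[(\nabla^2F)(\psi_2(x))]\,D_x$ satisfies $\|H(x)-\mathcal D^2G(x)\|=O(\tau\sqrt mL)$.*

*Proof.* In logit coordinates, $F$ is a convolution. For a multi-index $(n_i)$ of order $j\le3$, the corresponding derivative equals
$$(-\sigma)^{-j}\,\mathbb E\Big[f(\psi_1(x))\prod_i\frac{k^{(n_i)}(z_i)}{k(z_i)}\Big].$$
These products have $L_2$ norm $O(1)$. Those with different supports $\{i:n_i>0\}$ are orthogonal, and each support occurs $O(1)$ times. By Bessel's inequality, the tensor of $j$th derivatives has norm $O(\sigma^{-j})$. Converting to $\mathcal D^jF$ adds only lower derivatives with bounded coefficients, placed on diagonals.

In each coordinate, $\psi_2'-1$, $\psi_2''$ and $D(\psi_2(x_i))/D(x_i)-1$ are $O(\tau\sqrt m)$, and $\psi_2'''=0$. The remaining statements follow from the chain rule. □

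For $x,y\in\Omega$, let $\Gamma(x,y)=\max_t(1-t(y)/t(x))$. This is the least $\Gamma\ge0$ with $y\in(1-\Gamma)x+\Gamma\cdot[0,1]^d$. Note that $\Gamma(x,y)\le|y-x|_{x,\infty}$. For a large constant $C_0$, consider the following inequalities, where all points lie in $\Omega$:
$$g(y)-g(x)\le\Gamma(x,y)\,(1-g(x)+C_0\sigma),\tag{S}$$
$$2g(x)-g(x+h)-g(x-h)\le C_0\sigma|h|_{x,\infty}^2.\tag{M}$$
An *instance* is one of these inequalities at specified points. Its *violation* on $g$ is the left side minus the right side. The violation is affine in $g$, and is at most 2 when $g$ has range $[0,1]$.

**Lemma 3.2.** *If $f\in\mathcal C$, then $f\circ\psi$ satisfies (S) and (M) for every warp $\psi$. Consequently, so do $f$, $F$ and $G$.*

*Proof.* Since $f$ is convex and at most 1,
$$f(y)-f(x)\le\Gamma(x,y)(1-f(x)).\tag{4}$$
Also $\Gamma(\psi(x),\psi(y))\le(1+O(\sigma))\Gamma(x,y)$, which gives (S).

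Let $w$ be the midpoint of $\psi(x+h)$ and $\psi(x-h)$. Then $|w_i-\psi(x)_i|=O(\sigma h_i^2)$, and $t(w)\ge t(x)/2$ for all sides. Hence $\Gamma(w,\psi(x))=O(\sigma|h|_{x,\infty}^2)$. Combining (4) with convexity of $f$ at $w$ gives (M). □

### 3.2 The Tester

A *probe* is a random list of instances for one of the functions $f,F,G$. We use four probes. Each starts by drawing $x\sim\mu$.

**Closeness probe (for $f$).** Let $y=\psi_1(\psi_2(x))$. List (S) for $(x,y)$ and for $(y,x)$.

**Drift probe (for $F$).** Draw $V_1,\dots,V_m$, and put $x^j=x+\tau D_x(V_1+\dots+V_j)/\sqrt m$. For each $j\in[m]$, list (M) with center $x^{j-1}$ and $h=x^j-x^{j-1}$. The coordinates of $x^m$ are independent and identically distributed. Let $\Psi$ be their distribution function, applied coordinatewise, so that $\Psi(x^m)\sim\mu$. Also list (S) for $(\Psi(x^m),x^m)$.

**Curvature probe (for $F$).** Draw $V_1,\dots,V_m$. For each $a\in\{\pm1\}^m$, let $v^a=\sum_ja_jV_j/\sqrt m$, and list (M) with center $x$ and $h^a=\tau D_xv^a$.

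**Slope probe (for $G$).** For $z\in(0,1)$, let $\alpha(z)=\min(z,RD(z))$ and $\beta(z)=\min(1-z,RD(z))$. Both lie in $[D(z),RD(z)]$, and their logarithms are 1-Lipschitz in the logit of $z$.

Partition $(0,1)$ into intervals $I$ with $\int_Idz/(\alpha+\beta)=\lambda$. Each has logit length at most $2R\lambda$. We can therefore write $|I|=\alpha_I+\beta_I$ so that, for all $z\in I$,
$$\alpha_I=(1\pm O(R\lambda))\,\lambda\alpha(z),\qquad \beta_I=(1\pm O(R\lambda))\,\lambda\beta(z).$$
For $z\in I$, let $\operatorname{rot}(z)=z+\beta_I$ if this lies in $I$, and $z-\alpha_I$ otherwise. This map preserves the uniform distribution on $I$. Its displacement has mean 0 and variance $\alpha_I\beta_I$. Applied coordinatewise, it satisfies
$$\Gamma(y,\operatorname{rot}y)\le(1+O(R\lambda))\lambda.\tag{5}$$

Let $Q$ be the product of the intervals containing the coordinates of $x$. Independently draw a uniform map $\pi:[d]\to[m]$ and uniform points $X^1,\dots,X^N\in Q$. For each $a\in[N]^m$, define $y^a$ by $y^a_i=X_i^{a_{\pi(i)}}$, and list (S) for $(y^a,\operatorname{rot}y^a)$.

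---

**Algorithm 1:** Convexity tester.

**input:** parameters $d$ and $\varepsilon$; oracle access to $f:[0,1]^d\to[0,1]$.

1. Draw $\lceil3/\theta\rceil$ independent copies of each probe.
2. Estimate the violation of every listed instance, as in Lemma 3.4.
3. **If** no estimate exceeds $\theta/2$ **then accept**.
4. *Nonadaptive version:* **reject**.
5. *One-sided version:* select the instance with the largest estimate. Draw $\lceil12/\theta\rceil$ fresh warps $\psi$ of the function for which it was listed, and evaluate it on each $f\circ\psi$. **Reject** if some violation is positive; otherwise **accept**.

---

### 3.3 Estimating All Violations

**Lemma 3.3.** *Let $X$ be uniform in $[-1,1]^n$, let $Z$ be a $C^3$ function on this cube, and let $q\ge2$. Put $M=\mathbb E\nabla^2Z(X)$ and*
$$P_0=\mathbb EZ(X),\quad P_1=P_0+\langle\mathbb E\nabla Z(X),X\rangle,\quad P_2=P_1+\tfrac12\big(\langle MX,X\rangle-\tfrac13\operatorname{tr}M\big).$$
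*Then $\|Z(X)-P_{j-1}\|_{L_q}=O(q^{j/2})\sup\|\nabla^jZ\|$ for $j=1,2,3$.*

*Proof.* The derivatives of $Z-P_{j-1}$ of order less than $j$ have mean zero. Apply Theorem A.4 $j$ times. □

**Lemma 3.4.** *For every $f$ and every probe, $\mathrm{poly}(1/\varepsilon)$ nonadaptive queries suffice to estimate all listed violations within $\theta/4$, with probability $1-O(e^{-m})$. Each estimate is an affine function of the answers, with coefficients bounded by $\mathrm{poly}(1/\varepsilon)$.*

*Proof.* By averaging over random warps, we can estimate polynomially many values of $F$ and $G$ within $\tau^3$, with total failure probability $e^{-m}$. This handles the first two probes.

For the curvature probe, fix $x$ and $a$, and view $F(x+h^a)$ as a function of $(V_1,\dots,V_m)$. The linear map taking this tuple to $v^a$ has operator norm 1, so the third derivative has norm $O(\tau^3L)$. The distribution of $v^a$ does not depend on $a$. Apply Lemma 3.3 with $q=m$, Markov's inequality, and a union bound. With probability at least $1-e^{-m}$, for all $a$,
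$$F(x+h^a)=G(x)+\tau\langle w,v^a\rangle+\frac{\tau^2}2\Big(\langle Hv^a,v^a\rangle-\tfrac13\operatorname{tr}H\Big)+O(m^{3/2}\tau^3L),\tag{6}$$
where $H=H(x)$ and the vector $w$ depends only on $x$ and $f$.

The main term is a polynomial of degree at most 2 in $a$. Each of its values is a fixed linear combination of its values at strings with at most two minus signs, with coefficients of total absolute value $O(m^2)$. We estimate $F$ at these strings and interpolate. The error is $O(m^{7/2}\tau^3L)=o(\theta)$. Since $x-h^a=x+h^{-a}$, this gives all violations.

For the slope probe, fix $Q$ and $\pi$. Let $c$ be the center of $Q$, and let $\bar G$ and $\bar g$ be the averages of $G$ and $\nabla G$ over $Q$. After rescaling $Q$ to $[-1,1]^d$, the $j$th derivative of $G$ has norm $O((R\lambda)^jL)$. Each $y^a$ and each $\operatorname{rot}y^a$ is uniform in $Q$. Apply Lemma 3.3 with $q=m\ln N+m$. With probability $1-O(e^{-m})$, all these points $y$ satisfy
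$$G(y)=\bar G+O(\sqrt qR\lambda L),\qquad G(y)=\bar G+\langle\bar g,y-c\rangle+O(qR^2\lambda^2L).\tag{7}$$

For both $y=y^a$ and $y=\operatorname{rot}y^a$, the main term in the second formula is a sum of functions of the individual entries $a_j$. We interpolate it from the strings that differ from $(1,\dots,1)$ in at most one position. The error is $O(m\tau^3+mqR^2\lambda^2L)=o(\theta)$. □

### 3.4 Soundness of the Probes

**Lemma 3.5.** *Suppose that each probe lists an instance with violation greater than $\theta$ with probability at most $\theta$. Then $d_1(f,\mathcal C)=O(\varepsilon)$.*

*Proof.* In each probe, the positive part of the largest violation has expectation at most $3\theta$. In the closeness probe, $\Gamma(x,y)$ and $\Gamma(y,x)$ are $O(\sigma)$. Hence $\|f-G\|_1\le\mathbb E|f(x)-f(y)|=O(\sigma)$. By Theorem 2.3, it remains to show that each of (G1) and (G2) fails on a set of measure at most $\gamma/2$.

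We first bound $\Delta(x)=G(x)-F(x)$, which could otherwise hide negative curvature in (6).

**Claim 3.6.** *$\Pr_x[\Delta(x)>\sqrt m\,\tau^2]\le\gamma/4$.*

*Proof.* In the drift probe, $\Delta(x)=\sum_j\mathbb E[F(x^j)-F(x^{j-1})\mid x]$. Since $V_j$ is symmetric, the $j$th term is $-\frac12$ times the conditional expectation of the left side of the $j$th instance of (M). The right side of that instance is $O(\sigma\tau^2/m)$. So the negative part of $\Delta$ has expectation $O(\sigma\tau^2+m\theta)=O(\tau^2)$.

Next, a coordinate of $x^m$ has the form $z+sD(z)$, where $z$ is uniform and $s$ is independent of $z$. Moreover, $|s|\le1/2$, $\mathbb Es=0$ and $\mathbb Es^2=\tau^2/3$. For $y\in(0,1)$, let $z_s$ solve $z_s+sD(z_s)=y$. Then $\Psi(y)=\mathbb Ez_s$, and $|D(z_s)-D(y)|\le|s|D(z_s)\le2|s|D(y)$. Hence
$$|\Psi(y)-y|=\big|\mathbb E[s(D(z_s)-D(y))]\big|\le\tau^2D(y).$$
Thus $\Gamma(\Psi(x^m),x^m)=O(\tau^2)$, and the instance of (S) gives
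$$\mathbb E\Delta=\mathbb E[F(x^m)-F(\Psi(x^m))]\le O(\tau^2).$$
Together, the two bounds give $\mathbb E\Delta_+=O(\tau^2)$. The claim follows from Markov's inequality. □

**Claim 3.7.** *Condition (G1) fails on a set of measure at most $\gamma/2$.*

*Proof.* Fix $x$ that fails (G1) and satisfies $\Delta(x)\le\sqrt m\tau^2$. We show that the curvature probe at $x$ lists a violation greater than $\theta$ with probability at least $1/2$. Such points then have measure at most $2\theta$, and Claim 3.6 completes the proof.

By Lemma 3.1, there is a unit vector $e$ with $\langle He,e\rangle\le-\eta/2$. For the analysis, choose signs $a_j$ independently so that $\mathbb E[a_j\mid V_j]$ is $\eta\langle V_j,e\rangle$ truncated to $[-1,1]$.

The vectors $Y_j=a_jV_j$ are independent, and $\mathbb EY_jY_j^{\mathsf T}=I/3$. By Hoeffding's inequality, the truncation has $L_2$ error $\exp(-\Omega(\eta^{-2}))$. So $\bar Y=\mathbb EY_j$ is within this Euclidean distance of $\eta e/3$. Since $\|H\|=O(L)$, we get $\langle H\bar Y,\bar Y\rangle\le-\eta^3/20$. Now
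$$\langle Hv^a,v^a\rangle-\tfrac13\operatorname{tr}H=\frac1m\sum_{j\ne k}\langle HY_j,Y_k\rangle+\frac1m\sum_j\big(\langle HV_j,V_j\rangle-\tfrac13\operatorname{tr}H\big).$$
This has mean $(m-1)\langle H\bar Y,\bar Y\rangle$. Every summand has second moment $O(L^2)$, and summands with disjoint indices are independent. So the variance is $O(mL^2)$. By Chebyshev's inequality, the value is at most $-\eta^3m/30$ with probability at least $3/4$.

If (6) also holds, we add it for $a$ and $-a$ to get
$$2F(x)-F(x+h^a)-F(x-h^a)\ge\eta^3m\tau^2/40 .$$
The right side of (M) is at most $C_0\eta^4m\tau^2$. The violation therefore exceeds $\theta$. □

**Claim 3.8.** *Condition (G2) fails on a set of measure at most $\gamma/2$.*

*Proof.* Call $x$ *typical* if $|G(x)-\bar G|\le\eta/20$ and $|\nabla G(x)-\bar g|_x^*\le\eta/(20R)$, where the averages are over the box $Q$ containing $x$. By Theorem A.4 on each box, both quantities have $L_2$ norm $O(R\lambda L)$. So atypical points have measure at most $\gamma/4$. As before, it suffices to fix a typical $x$ that fails (G2), and to find a violation greater than $\theta$ with probability at least $1/2$.

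There is a point $y\in[0,1]^d$ with
$$|y-x|_x\le R,\qquad \langle\nabla G(x),y-x\rangle>1-G(x)+\eta .$$
Indeed, if a point witnessing the failure is farther than $R$, move it toward $x$ to distance $R$. The inner product remains greater than $\eta R=2$.

Each $y_i-x_i$ lies in $[-\alpha(x_i),\beta(x_i)]$. Write $\alpha_i,\beta_i$ for the parameters of the $i$th interval of $Q$. For some $\lambda'=(1-O(R\lambda))\lambda$, the vector $\delta=\lambda'(y-x)$ satisfies $-\alpha_i\le\delta_i\le\beta_i$ for all $i$. By typicality,
$$\langle\bar g,\delta\rangle\ge\lambda(1-G(x)+9\eta/10).\tag{8}$$

We show that some listed displacement has nearly this inner product with $\bar g$. Let $X$ be uniform in $Q$, and put
$$\xi=\operatorname{rot}X-X,\qquad \rho_i=1+\frac{\delta_i\xi_i}{\alpha_i\beta_i},\qquad s_i=\frac{\delta_i^2}{\alpha_i\beta_i}.$$
Then $\rho_i\ge0$, $\mathbb E\rho_i=1$, $\mathbb E\rho_i\xi_i=\delta_i$ and $\mathbb E\rho_i^2=1+s_i$. Also $\sum_is_i=O(R^2)$.

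With probability $1-O(R^4/m)$ over $\pi$, the sum of $s_is_{i'}$ over ordered pairs $i\ne i'$ with $\pi(i)=\pi(i')$ is at most 1. Fix such a $\pi$ and a block $J=\pi^{-1}(j)$. The $s_i$ in $J$ other than the largest sum to at most 1. So $\rho=\prod_{i\in J}\rho_i$ satisfies $\|\rho\|_{L_2}=O(R)$.

Let $Z=\sum_{i\in J}\bar g_i\xi_i$ and $z=\mathbb E\rho Z=\sum_{i\in J}\bar g_i\delta_i$. The terms of $Z$ are independent, centered and bounded, which gives $\|Z\|_{L_4}=O(R\lambda L)$. Hence $|z|=O(R^2\lambda L)$. With $\zeta=\eta\lambda/(20m)$, Hölder's inequality gives
$$\zeta\le\mathbb E[\rho\,(Z-z+\zeta)_+]\le O(R^3\lambda L)\cdot\Pr[Z>z-\zeta]^{1/4}.$$
Thus $\Pr[Z>z-\zeta]\ge m^{-5}$.

Since $N=m^6$, with probability at least $1-me^{-m}$ every block has such an outcome among $X^1,\dots,X^N$. Let $a$ select these outcomes. By (8),
$$\langle\bar g,\operatorname{rot}y^a-y^a\rangle\ge\lambda(1-G(x)+17\eta/20).$$
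If (7) also holds, then $G(\operatorname{rot}y^a)-G(y^a)\ge\lambda(1-G(x)+4\eta/5)$ and $|G(y^a)-G(x)|\le\eta/10$. By (5), the violation is at least $\eta\lambda/2>\theta$. □

This completes the proof of Lemma 3.5. □

### 3.5 Proof of Theorem 1.1

**Query complexity.** By Lemma 3.4, Steps 1–3 make $\mathrm{poly}(1/\varepsilon)$ nonadaptive queries. All estimates are within $\theta/4$ except with probability $O(e^{-m}/\theta)$. Step 5 makes $O(1/\theta)$ queries in one more round.

**Correctness.** If $f\in\mathcal C$, then no violation is positive, by Lemma 3.2. The one-sided version always accepts. The nonadaptive version accepts whenever the estimates are accurate.

Suppose $d_1(f,\mathcal C)\ge C_1\varepsilon$, for a large constant $C_1$. By Lemma 3.5, some listed instance has violation greater than $\theta$ with probability at least $1-e^{-3}$. If the estimates are accurate, the largest exceeds $3\theta/4$, and the nonadaptive version rejects.

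In that case, the instance selected in Step 5 has violation greater than $\theta/2$. This is the expectation of its violation on $f\circ\psi$, which never exceeds 2. So each warp gives a positive violation with probability at least $\theta/4$, and Step 5 rejects with probability at least $1-e^{-3}$.

Finally, $d_1(f,\mathcal C)\ge d_p(f,\mathcal C)^p$. Running Algorithm 1 with parameter $\varepsilon^p/C_1$ proves the theorem. □

## 4 Approximation of $L_p$-Distance to Convexity

The tester's decision is based on a maximum of affine functions of the answers. This lets us approximate the distance by the value of a convex program. We solve the program by stochastic subgradient descent [19], evaluating the iterates only at the points where they are needed.

*Proof of Theorem 1.2.* **A convex program.** Run Steps 1–2 of Algorithm 1, with parameter $\varepsilon$ and coins $r$, on a function $g$ with range $[0,1]$. Let
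$$\Lambda_r(g)=\frac8\theta\,\big(\text{largest estimate}-\theta/2\big)_+ .$$
By Section 3.5, if $d_1(g,\mathcal C)\ge C_1\varepsilon$, then $\Lambda_r(g)\ge2$ with probability at least $2/3$. Hence every $g$ satisfies $d_1(g,\mathcal C)\le C_1\varepsilon+\mathbb E\Lambda_r(g)$. On the other hand, $\mathbb E\Lambda_r(g)\le\mathrm{poly}(1/\varepsilon)e^{-m}\le\varepsilon$ for $g\in\mathcal C$. Define
$$J(g)=\mathbb E|f-g|^p+p\,\mathbb E\Lambda_r(g).$$
The first term is $p$-Lipschitz in $g$ with respect to $L_1(\mu)$. Taking the infimum over all Borel $g:\Omega\to[0,1]$, we conclude that
$$\big|\inf_gJ(g)-d_p(f,\mathcal C)^p\big|=O(p\varepsilon).\tag{9}$$

Let $x_1(r),\dots,x_{q-1}(r)$ be the query points, and add to the coins a uniform point $x_q(r)$. Then $J(g)=\mathbb E\,\Theta_r(g(x_1),\dots,g(x_q))$, where $\Theta_r$ is a convex function on $[0,1]^q$ determined by $r$ and $f(x_q)$. Its values and partial derivatives are bounded by $K=p\cdot\mathrm{poly}(1/\varepsilon)$. Fix a Borel choice of subgradient $\partial\Theta_r$ with entries bounded by $K$.

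**Local descent.** Let $\iota$ be uniform in $[q]$, and let $\rho$ be the distribution of $x_\iota(r)$. Represent the conditional distribution of $(r,\iota)$ given $x_\iota(r)=x$ as a Borel function of $x$ and a uniform seed $\zeta\in[0,1]$. Using the pair $(r,\iota)$ determined by $(x,\zeta)$, put
$$s_{g,\zeta}(x)=q\cdot\partial_\iota\Theta_r\big(g(x_1(r)),\dots,g(x_q(r))\big).$$
Then $|s_{g,\zeta}|\le qK$. For every bounded $h$, we have $\mathbb E_\zeta\int s_{g,\zeta}h\,d\rho=\mathbb E_r\sum_j\partial_j\Theta_r\cdot h(x_j)$. So $\mathbb E_\zeta s_{g,\zeta}$ is a subgradient of $J$ at $g$ in $L_2(\rho)$.

Let $T=\lceil(qK/\varepsilon)^2\rceil$ and $\beta=1/(qK\sqrt T)$. Start with $g_0=0$. Let $g_{k+1}$ be $g_k-\beta s_{g_k,\zeta_k}$ truncated to $[0,1]$, where the seeds $\zeta_k$ are independent. For every $g:\Omega\to[0,1]$, with norms in $L_2(\rho)$,
$$\mathbb E\|g_{k+1}-g\|^2\le\mathbb E\|g_k-g\|^2-2\beta\,(\mathbb EJ(g_k)-J(g))+\beta^2q^2K^2 .$$
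Summing over $k$ shows that $\frac1T\sum_{k<T}\mathbb EJ(g_k)$ is within $\varepsilon$ of $\inf J$.

**Query complexity.** A value of $g_{k+1}$ is determined by $q+1$ values of $g_k$ and one value of $f$. Their positions depend only on the point and the seed. So for uniform $k<T$ and fresh coins $r$, we can compute $\Theta_r(g_k(x_1),\dots,g_k(x_q))$ with $(q+1)^{O(T)}$ nonadaptive queries. The average of $O(K^2/\varepsilon^2)$ independent repetitions is within $2\varepsilon$ of $\inf J$ with probability at least $2/3$.

By (9), this approximates $d_p(f,\mathcal C)^p$ within $O(p\varepsilon)$. Replace $\varepsilon$ by a small constant multiple of $\varepsilon^p/p$ and take the $p$th root. □

*Proof of Corollary 1.3.* For $x\in\Omega$, let $[x]$ be the grid point with coordinates $\lfloor nx_i\rfloor/(n-1)$. It is uniform on the grid when $x\sim\mu$, and $\|[x]-x\|_\infty\le1/n$. We run the algorithms on $f^\sharp(x)=f([x])$.

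Every $g\in\mathcal C$ satisfies $|g(y)-g(x)|\le|y-x|_{x,\infty}$. This follows from convexity on the segment with endpoints $x\pm(y-x)/|y-x|_{x,\infty}$, which lies in the cube.

Put $\delta=\sqrt{d/n}$. Except with probability $O(\delta)$, a uniform $x$ has $\min_iD(x_i)\ge\delta/d$, and then $|g([x])-g(x)|\le\delta$. Hence the $p$th powers of the distances of $f$ and $f^\sharp$ to convexity differ by $O(p\delta)$. This gives distance approximation and soundness.

For completeness, suppose $f$ is the restriction of $g\in\mathcal C$. Every point $y$ queried for a probe satisfies $D(y_i)=\Theta(D(x_i))$ for all $i$, where $x$ is the uniform point of that probe. So except with probability $O(\delta/\theta)$, all answers are within $O(\delta)$ of the values of $g$. For $n\ge d\cdot\mathrm{poly}(1/\varepsilon^p)$, this changes each estimate by less than $\theta/4$, and the nonadaptive tester accepts with probability at least $2/3$. □

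## 5 Open Problems

- (The exponent) Can convexity be $L_1$-tested with $\tilde O(1/\varepsilon)$ queries in every dimension?
- (Role of adaptivity) Is there a tester with $\mathrm{poly}(1/\varepsilon)$ queries that is nonadaptive and also has one-sided error?
- (Tolerant testing) Is the exponential dependence on $1/\varepsilon$ in Theorem 1.2 necessary?
- (Other domains) Does Theorem 1.1 hold for the uniform measure on every convex body, or on hypergrids with $n\ll d$?

## References

[1] R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 162, 2015.

[2] A. Belovs, E. Blais, and A. Bommireddi. Testing convexity of functions over finite domains. In *SODA*, 2020.

[3] P. Berman, S. Raskhodnikova, and G. Yaroslavtsev. $L_p$-testing. In *STOC*, 2014. Full version, 2016.

[4] E. Blais and A. Bommireddi. Testing submodularity and other properties of valuation functions. In *ITCS*, 2017.

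[5] E. Blais and A. Bommireddi. On testing and robust characterizations of convexity. In *APPROX-RANDOM*, 2020.

[6] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 12, 1974.

[7] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22, 1976.

[8] X. Chen, A. De, S. Nadimpalli, R. A. Servedio, and E. Waingarten. Lower bounds for convexity testing. arXiv:2410.17958, 2024.

[9] D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*, 161, 2002.

[10] A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 172, 2023.

[11] R. Ferreira Pinto Jr. Directed isoperimetry and monotonicity testing: A dynamical approach. In *FOCS*, 2024.

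[12] R. Ferreira Pinto Jr., C. Marcussen, E. Mossel, and S. Nadimpalli. Learning and testing convex functions. Preprint, 2025.

[13] E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky. Testing juntas. *J. Comput. Syst. Sci.*, 68, 2004.

[14] E. Fischer and I. Newman. Testing versus estimation of graph properties. *SIAM J. Comput.*, 37, 2007.

[15] W. Gangbo. An elementary proof of the polar factorization of vector-valued functions. *Arch. Ration. Mech. Anal.*, 128, 1994.

[16] C. Letrouit and T. Manole. Sharp stability of Brenier potentials and its link to Poincaré inequalities. arXiv:2610.37659, 2026.

[17] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 128, 1997.

[18] D. Needell, W. Swartworth, and D. P. Woodruff. Testing positive semidefiniteness using linear measurements. In *FOCS*, 2022.

[19] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19, 2009.

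[20] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[21] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, 1986.

[22] L. Rademacher and S. Vempala. Testing geometric convexity. In *FSTTCS*, 2004.

## A Standard Results

**Theorem A.1 (Change of variables [17, Theorem 4.4]).** *Let $\varphi$ be convex on $\mathbb R^d$. Suppose $\nabla\varphi$ pushes a finite measure with density $\rho_0$ to a measure with density $\rho_1$. Then $\rho_0=(\rho_1\circ\nabla\varphi)\det\nabla^2\varphi$ holds $\rho_0$-almost everywhere. Here $\nabla^2\varphi$ is the density of the absolutely continuous part of the distributional Hessian.*

**Theorem A.2 (Brascamp–Lieb inequality [7]).** *Let $X$ have density proportional to $e^{-V}$ on an open convex set, where $V$ is $C^2$ and $\nabla^2V\succ0$. Then every $C^1$ function $Z$ with finite variance satisfies $\operatorname{Var}Z(X)\le\mathbb E\langle(\nabla^2V)^{-1}\nabla Z,\nabla Z\rangle$.*

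**Theorem A.3 (Moment comparison [6]).** *A real random variable $Z$ with a log-concave distribution satisfies $\mathbb EZ^2=O((\mathbb E|Z|)^2)$.*

**Theorem A.4 (Pisier's inequality [21], transferred to the cube).** *Let $X$ be uniform in $[-1,1]^n$, let $Z$ be a $C^1$ map from this cube to a Euclidean space, and let $q\ge2$. Then*
$$\big(\mathbb E\|Z(X)-\mathbb EZ(X)\|^q\big)^{1/q}=O(\sqrt q)\,\big(\mathbb E\|\nabla Z(X)\|^q\big)^{1/q}.$$

For independent standard Gaussian vectors $g,g'$, Pisier's inequality states that $\mathbb E\|Z(g)-\mathbb EZ(g)\|^q\le(\pi/2)^q\,\mathbb E\|\nabla Z(g)g'\|^q$. The form above follows from the Gaussian moment bound $(\mathbb E\|Mg'\|^q)^{1/q}\le\sqrt q\,\|M\|$, because $X$ is a coordinatewise 1-Lipschitz image of $g$.
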